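# The Price of Sequential Individual Rationality in Ridesharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared ride is *sequentially individually rational* (SIR) if its fares can be revised at every pickup so that they cover the operating cost and no passenger's disutility goes up. Ordinary individual rationality is compatible with the socially optimal assignment of passengers to vehicles. We ask how far SIR forces a fleet from that optimum. We work in the model of Gopalakrishnan, Mukherjee and Tulabandhula, with an unlimited fleet, no depots, and dropoffs made in their planned order. The *price of SIR* is the worst ratio between the least social cost attainable under SIR and the least social cost overall.

The price is $1$ when all passengers have the same destination. For $n$ arbitrary trips in a metric space, with uncapacitated vehicles and detour sensitivities at least $a$ times the operating cost per mile, we show that it is
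$$\Theta\Big(\frac{\ln n}{\ln\ln n}+\min\{\sqrt n,\ a^{-1/2}\}\Big),$$
uniformly in $n$ and $a\ge0$. For fixed $a>0$, with sensitivities allowed to differ between passengers, it is $(1+o(1))\ln n/\ln\ln n$. For vehicles with $c$ seats, its supremum over $n$ is exactly $c$. The upper bounds come from splitting the routes of any given plan in polynomial time. The lower bounds come from instances in which no two passengers can profitably share a vehicle.

## 1. Introduction

A passenger who boards a shared ride does not know who will be picked up next. Each new pickup may lengthen her trip, and it also brings in a fare from which she can be compensated. Gopalakrishnan, Mukherjee and Tulabandhula (2016), henceforth GMT, proposed that this compensation be settled immediately. Their requirement, sequential individual rationality (SIR), is that after each pickup the fares cover the cost of the ride as it then stands, and nobody is worse off than before. The guarantee is attractive because it survives the cancellation of all later requests.

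An operator who offers this guarantee gives up some routes. Consider a detour that is too expensive for the first passenger who needs it, but serves many later passengers at no extra cost. Individual rationality (IR) permits the detour, because it examines only the completed ride. SIR forbids it. The operator can respond by reordering the stops, regrouping the passengers, or dispatching more vehicles, and it is not clear how much of the loss these remedies recover.

*This paper determines how much more the best SIR plan can cost than the best IR plan, and how the answer depends on the number of passengers, their sensitivity to detours, and the number of seats.*

### 1.1. Our Contributions

In Section 2, we pass from a single route to a fleet and define the price of SIR, $\Pi(n,a)$. The objective is social cost, that is, operating cost plus inconvenience cost. Here $n$ bounds the number of passengers, and $a$ is a lower bound on their detour sensitivities relative to the operating cost. Vehicles are unlimited in number, have no depot, and are uncapacitated unless stated otherwise. Our results are as follows.

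(a) In Section 3, we observe that SIR costs nothing when there is a common destination (Theorem 1). The losses below are therefore invisible in the scenario that GMT study in most detail.

(b) In Section 4, we determine the order of $\Pi(n,a)$ in general metric spaces for all $n$ and $a$, and its leading constant for every fixed $a>0$ (Theorem 2). The price is of order $\sqrt n$ when passengers may be indifferent to detours. It is of order $\ln n/\ln\ln n$ as soon as $a\ge(\ln\ln n/\ln n)^2$, and greater sensitivity does not lower it further.

(c) In Section 4.1, we construct the lower bounds (Theorems 3–5). The order $\ln n/\ln\ln n$ already occurs in the Manhattan and Euclidean planes with identical sensitivities. The leading constant $1$ uses unequal sensitivities, and the term $\min\{\sqrt n,a^{-1/2}\}$ uses a non-planar metric. With $c$ seats, the worst-case ratio over all $n$ is exactly $c$, so SIR can remove the entire benefit of sharing.

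(d) In Section 4.2, we prove the matching upper bounds (Theorems 6 and 7). They convert any plan into an SIR plan in polynomial time, by dividing each route's passengers among several vehicles without reordering any stops.

### 1.2. Related Work

GMT characterize the routes on which SIR can be achieved, and this characterization is the only earlier result we use. For a common destination, they also bound individual detours and study the complexity of routing. They suggest studying the trade-off between their notions and efficiency, but give no bound on it. Later work treats SIR as a measure of service quality (Gopalakrishnan et al. 2018) and studies the profitability of detour-aware policies (Biswas et al. 2018). Furuhata et al. (2015) design related online cost sharing rules under which fares never increase. We know of no earlier worst-case analysis of the social cost of SIR.

Our ratio is modeled on the price of fairness (Bertsimas et al. 2011). The closest bounds of this kind are due to Chau and Elbassioni (2018), who study stable coalitions of at most $K$ participants. They show that the loss is at most $K$ under any budget-balanced rule, and $\Theta(\log K)$ under equal or proportional splitting. The easy half of our Theorem 4 parallels their first bound. Fielbaum et al. (2021) give cost sharing protocols under which an optimal grouping is an equilibrium. In both papers the constraint concerns deviations from completed groups, whereas SIR concerns the stages through which a group is assembled.

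Many pooling algorithms begin with shareable pairs and grow larger groups from them (Santi et al. 2014, Alonso-Mora et al. 2017, Kucharski and Cats 2020). Their shareability criteria differ from ours. Still, our lower bounds apply to any method that starts only from pairs whose joint ride does not increase social cost.

Our parallel streets resemble the rows of points used by Alon and Azar (1993) for online Steiner trees, although our problem is offline. The idea of bounding triangle-inequality excesses over all scales by the length of a curve comes from the analyst's traveling salesman theorem (Jones 1990; see David and Schul 2021 for metric spaces). The potential we use for this is a variant of truncated variation (Łochowski 2008). We prove the versions we need.

## 2. A Model for Ridesharing with a Fleet

Each passenger $i$ has a pickup point $S_i$ and a dropoff point $D_i$ in a metric space, where $pq$ denotes the distance between $p$ and $q$. Her direct distance is $\rho_i=S_iD_i>0$, and her detour sensitivity is $\alpha_i\ge0$. We scale the operating cost per unit distance to $\alpha_{op}=1$.

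A *route* $r$ for a set of passengers is an ordering of their stops in which each $S_i$ precedes $D_i$. Stops at the same location are treated as distinct. The vehicle starts at the first stop and ends at the last. Let $d(r)$ be the length of the route, and let $d_i(r)$ be the length of the *ride* of $i$, the portion from $S_i$ to $D_i$. The *social cost* of $r$ is
$$\mathcal{SC}(r)=d(r)+\sum_i\alpha_i\big(d_i(r)-\rho_i\big).$$
The two terms are the operating cost and the inconvenience cost. A passenger who travels alone has social cost $\rho_i$.

For a subset $G$ of the passengers, $r|G$ is the route obtained by deleting everyone else's stops.

### 2.1. IR and SIR

A passenger's disutility is her fare plus her inconvenience cost. As in GMT, fares may be any real numbers that sum to the operating cost. IR asks that her final disutility be at most $\rho_i$. Hence a route admits IR fares exactly when $\mathcal{SC}(r)\le\sum_i\rho_i$.

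For SIR, number the passengers of $r$ in pickup order and let $S(j)=\{1,\dots,j\}$. After the $j$-th pickup, fares and disutilities are computed as if there will be no further pickups. GMT do not prescribe the order of the remaining dropoffs. We keep their planned order, so the route at this stage is $r|S(j)$. Our lower bounds hold under any other convention as well.

SIR asks that each passenger's disutility, starting from $\rho_i$, never increase from one stage to the next. By Theorem 1 of GMT, budget-balanced SIR fares exist if and only if
$$\mathcal{SC}(r|S(j))-\mathcal{SC}(r|S(j-1))\le\rho_j\qquad\text{for all }j\ge2.\tag{1}$$
Such a route is called *SIR-feasible*.

### 2.2. The Price of SIR

A *plan* partitions the passengers into groups and gives each group a route. Its cost is the sum of the social costs of its routes. Let $\mathrm{OPT}$ be the least cost of a plan, and $\mathrm{OPT}_{\rm SIR}$ the least cost of a plan whose routes are all SIR-feasible.

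Every route of an optimal plan admits IR fares, since otherwise its passengers could be served alone more cheaply. Thus $\mathrm{OPT}$ is also the cost of the best IR plan.

**Definition 1.** The *price of SIR*, $\Pi(n,a)$, is the supremum of $\mathrm{OPT}_{\rm SIR}/\mathrm{OPT}$ over all instances, in all metric spaces, with at most $n$ passengers and with $\alpha_i\ge a$ for every $i$.

**Example 1.** In the Manhattan plane, one passenger travels from $(0,0)$ to $(100,0)$. Ten others travel from $(10p+1,3)$ to $(10p+9,3)$, for $p=0,\dots,9$. All sensitivities equal $1$.

One vehicle can serve everybody, with operating cost $106$ and inconvenience cost $6$. However, the first short trip adds $12$ to the social cost, while its direct distance is only $8$. In fact, every route for two of these passengers violates (1). The only SIR plan therefore serves everyone alone, at cost $180$ instead of $112$.

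## 3. The Single Dropoff Scenario

In Example 1, the expensive first detour benefits passengers who come later. With a common destination this cannot happen, because those passengers are served at least as cheaply by a fresh vehicle.

**Theorem 1.** *If all passengers have the same dropoff point, then $\mathrm{OPT}_{\rm SIR}=\mathrm{OPT}$.*

The proof is in Appendix A.

## 4. The Multiple Dropoff Scenario

Write $\lambda(n)=\ln n/\ln\ln n$, and read $a^{-1/2}$ as $\infty$ when $a=0$. Our main result is the following.

**Theorem 2.**

1. *For every fixed $a>0$, $\Pi(n,a)=(1+o(1))\lambda(n)$ as $n\to\infty$.*
2. *For all $n\ge3$ and $a\ge0$, $\Pi(n,a)=\Theta\big(\lambda(n)+\min\{\sqrt n,a^{-1/2}\}\big)$, with absolute implied constants.*

Part 1 follows from Theorems 3 and 6, and part 2 from Theorems 3, 5 and 7. The upper bounds are applied to each route of an optimal plan.

### 4.1. Lower Bounds from Incompatible Passengers

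**Definition 2.** Passengers $i$ and $j$ are *incompatible* if every route for $\{i,j\}$ has social cost greater than $\rho_i+\rho_j$. An instance is *pairwise incompatible* if every two of its passengers are incompatible.

In a pairwise incompatible instance, any shared route violates (1) at its second pickup. Therefore $\mathrm{OPT}_{\rm SIR}=\sum_i\rho_i$, however the stops are ordered.

Our first construction repeats Example 1 on many parallel streets, each carrying much shorter trips than the one before.

**Theorem 3.** *For every $a\ge0$, there are pairwise incompatible instances with at most $n$ passengers for which $\mathrm{OPT}_{\rm SIR}/\mathrm{OPT}$ is at least*

1. *$(1-o(1))\lambda(n)$, in the Manhattan plane with all $\alpha_i\ge a$;*
2. *$(\frac12-o(1))\lambda(n)$, in the Manhattan plane with all $\alpha_i=a$;*
3. *$(\frac14-o(1))\lambda(n)$, in the Euclidean plane with all $\alpha_i=a$.*

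*In parts 1 and 2, the $o(1)$ terms do not depend on $a$.*

The efficient route in this construction carries at most one passenger from each street at a time. This also settles the case of small vehicles.

**Theorem 4.** *Suppose that a vehicle may carry at most $c$ passengers at a time. For every $a\ge0$, the supremum of $\mathrm{OPT}_{\rm SIR}/\mathrm{OPT}$ over instances of all sizes with $\alpha_i\ge a$ equals $c$. It is approached in either plane with all $\alpha_i=a$.*

When sensitivities are small, a second obstruction appears. Many trips can use a few origins and a few destinations without any two of them being compatible.

**Theorem 5.** *Let $m=\lfloor\min\{\sqrt n,a^{-1/2}\}\rfloor\ge1$. There is a pairwise incompatible instance with $m^2$ passengers, all with $\alpha_i=a$, for which $\mathrm{OPT}_{\rm SIR}/\mathrm{OPT}\ge m/8$.*

The proofs are in Appendix B.

### 4.2. Upper Bounds from Splitting Routes

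A *split* of a route $r$ partitions its passengers into groups $G$ and serves each group by $r|G$. We call it an *SIR split* if every $r|G$ is SIR-feasible. Splitting lengthens nobody's ride, so only the additional mileage needs to be controlled.

**Theorem 6.** *Let $r$ be a route with at most $n$ passengers, length $M$ and inconvenience cost $\Delta$, and suppose that all $\alpha_i\ge a>0$. For every integer $k\ge1$, $r$ has an SIR split of social cost at most*
$$(k+1)M+\big(1+4(1+1/a)\,n^{1/k}\big)\Delta.$$
*In particular, for fixed $a$, it has an SIR split of cost at most $(1+o(1))\lambda(n)\,\mathcal{SC}(r)$.*

The proof sorts passengers into $k$ bands by direct distance. Within a band, it starts a new vehicle whenever (1) would fail, and charges the duplicated mileage to the inconvenience in $r$.

For small $a$, there is too little inconvenience to pay for this, and a geometric argument is needed. At each scale, we decompose the route into nearly straight arcs. Trips within one arc are easy to combine. Trips between arcs are charged to the breaks between arcs, and a single potential function bounds these breaks over all scales together.

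**Theorem 7.** *Let $n\ge3$, and let $r$ be a route with at most $n$ passengers, all with $\alpha_i\ge a\ge0$. Then $r$ has an SIR split of social cost*
$$O\big(\lambda(n)+\min\{\sqrt n,a^{-1/2}\}\big)\cdot\mathcal{SC}(r),$$
*with an absolute implied constant.*

The proofs are in Appendix C. The splits achieving the stated ratios are computable in polynomial time. They preserve the order of the stops, so they also respect a prescribed arrival order or a seat limit that $r$ respects.

Theorems 6 and 7 also bound the gain from pooling in any pairwise incompatible instance. Together with Section 4.1, they show that such instances are asymptotically the worst for SIR.

## 5. Concluding Remarks

The loss from SIR comes from balancing the budget at each pickup. In our lower bounds, the completed ride would leave a large surplus, but no second passenger can board without a temporary subsidy. It would be useful to know how the price falls when the operator may carry a bounded deficit.

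Two sharper questions remain. For identical sensitivities $a>0$, our results place the leading constant between $\frac12$ and $1$. For passengers in the plane who are indifferent to detours, they place the price between the orders $\lambda(n)$ and $\sqrt n$.

## Appendix A. Proof of Theorem 1

Take an optimal plan. At the first dropoff of a route, let everyone on board leave, and give the remaining passengers to a new vehicle. This does not increase the cost. Repeating it, we may assume that every route makes all its pickups before any dropoff.

On such a route, put $\eta_j=S_{j-1}S_j+\rho_j-\rho_{j-1}\ge0$. The left side of (1) equals $(1+\sum_{i<j}\alpha_i)\eta_j$, so
$$\mathcal{SC}(r)=\rho_1+\sum_{j\ge2}\Big(1+\sum_{i<j}\alpha_i\Big)\eta_j.$$
Suppose that (1) fails at $j$. Move passengers $j,j+1,\dots$ to a new vehicle. The earlier terms are unchanged, the $j$-th term is replaced by the strictly smaller $\rho_j$, and the later terms do not increase. This contradicts optimality. ∎

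## Appendix B. Proofs from Section 4.1

### B.1. Proof of Theorem 3

**The instance.** Fix integers $k\ge1$ and $B\ge3$, and sensitivities $\alpha^{(0)}\le\dots\le\alpha^{(k-1)}$. Street $m$, for $0\le m<k$, is the horizontal line at height $y_m$, where
$$y_0=0,\qquad y_{m+1}-y_m=h_m=\frac{B^{-(m+1)}}{1+\alpha^{(m)}}.$$
It has $B^m$ passengers of sensitivity $\alpha^{(m)}$. For $p=0,\dots,B^m-1$, one of them travels along the street from abscissa $(p+1/B)B^{-m}$ to abscissa $(p+1-1/B)B^{-m}$.

There are at most $B^k$ passengers, and $\sum_i\rho_i=k(1-2/B)$. We use Manhattan distances until the last step.

**Incompatibility.** Two trips on the same street are separated by a gap. Any route serving both is therefore longer than the sum of their lengths.

Now let $i$ be on street $m$ and $j$ on a later street. Then $\rho_j\le\rho_i/B$ and $\rho_j<(1+\alpha_i)h_m$. There are three cases.

- The ride of $i$ contains a stop of $j$. Her detour is then at least $2h_m$, and the social cost is at least $\rho_i+2(1+\alpha_i)h_m>\rho_i+\rho_j$.
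- The order is $S_j,S_i,D_i,D_j$. By the triangle inequality, $S_jS_i+D_iD_j\ge\rho_i-\rho_j>\rho_j$, so the length exceeds $\rho_i+\rho_j$.
- One trip ends before the other begins. The connecting leg has positive length.

Hence the instance is pairwise incompatible.

**An efficient route.** The abscissa of a stop on street $m$ is a multiple of $B^{-(m+1)}$. It therefore lies outside the closed horizontal interval of every trip on a later street. In particular, all abscissas are distinct.

Visit all stops from left to right. The total horizontal travel is at most $1$, and each passenger's detour equals the vertical travel during her ride.

Define the *level* of a leg as the smaller street index of its two ends. There are at most $4B^m$ legs of level $m$. Legs of level $k-1$ are horizontal, and a leg of level $m<k-1$ has vertical extent at most $\sum_{l\ge m}h_l\le2h_m$. During a leg of level $m$, the vehicle carries nobody from a street after $m$, and at most one passenger from each other street. Thus
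$$\mathrm{OPT}\le1+\frac8B\sum_{m=0}^{k-2}\frac{1+\sum_{l\le m}\alpha^{(l)}}{1+\alpha^{(m)}}.\tag{2}$$

**Parameters.** In each part, take $k=\lfloor\ln n/\ln B\rfloor$.

For part 1, let $1+\alpha^{(m)}=2^m(1+a)$. Each summand in (2) is at most $2$, so $\mathrm{OPT}\le1+16k/B$. With $B=\lceil\ln n\rceil$, we have $\mathrm{OPT}\le1+o(1)$ and $k\sim\lambda(n)$.

For part 2, let $\alpha^{(m)}=a$. The $m$-th summand is at most $m+1$, so $\mathrm{OPT}\le1+4k^2/B$. With $B=\lceil\ln^2n\rceil$, we have $\mathrm{OPT}\le1+o(1)$ and $k\sim\lambda(n)/2$.

For part 3, use Euclidean distances, $\alpha^{(m)}=a$ and $h_m=B^{-m-1/2}$. Only the first incompatibility case changes. There, the ride of $i$ has length at least
$$\sqrt{\rho_i^2+4h_m^2}>\rho_i\sqrt{1+4/B}>\rho_i(1+1/B)\ge\rho_i+\rho_j.$$
Bounding Euclidean leg lengths by Manhattan ones, the same route gives $\mathrm{OPT}\le1+8(1+a)k^2/\sqrt B$. With $B=\lceil\ln^4n\rceil$, we have $\mathrm{OPT}\le1+o(1)$ and $k\sim\lambda(n)/4$. ∎

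### B.2. Proof of Theorem 4

A route with at most $c$ passengers on board satisfies $\sum_i\rho_i\le\sum_id_i(r)\le c\,d(r)$. Serving everyone alone therefore costs at most $c\cdot\mathrm{OPT}$.

Conversely, take the instance of part 2 or part 3 above with $k=c$. Its efficient route uses at most $c$ seats. As $B\to\infty$, the upper bound on $\mathrm{OPT}$ tends to $1$, while $\mathrm{OPT}_{\rm SIR}$ tends to $c$. ∎

### B.3. Proof of Theorem 5

Use the shortest-path metric of the complete bipartite graph $K_{m,m}$ with unit edges. For each edge, create a passenger who travels from its left end to its right end.

Consider a route for two passengers. If one trip ends before the other begins, the route has length $3$. Otherwise its length is $S_iS_j+1+D_iD_j\ge3$, since the passengers differ in at least one endpoint. So the instance is pairwise incompatible, and $\mathrm{OPT}_{\rm SIR}=m^2$.

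One vehicle can visit all left vertices and then all right vertices, with length $4m-3$. Its social cost is at most $4m(1+am^2)\le8m$. ∎

## Appendix C. Proofs from Section 4.2

Fix the route $r$, of length $M$. Write $p\prec q$ if stop $p$ precedes stop $q$, and let $x(p)$ be the distance traveled up to $p$. Put
$$t_i=x(D_i)-x(S_i),\qquad e_i=t_i-\rho_i,\qquad\Delta(T)=\sum_{i\in T}\alpha_ie_i.$$
We abbreviate $\mathcal{SC}(r|G)$ to $\mathcal{SC}(G)$. The *length* of a split is the total length of its routes.

Deleting stops cannot lengthen a route or a ride. Hence every split has inconvenience cost at most $\Delta$, and it suffices to bound its length.

**Greedy splitting.** Given a set $T$ of passengers, scan it in pickup order while maintaining a current group $G$. Let $j$ be the next passenger, and let $i$ be the member of $G$ who is dropped off last. Add $j$ to $G$ if
$$S_j\prec D_i\quad\text{and}\quad\mathcal{SC}(G\cup\{j\})-\mathcal{SC}(G)\le\rho_j.$$
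Otherwise make a *cut*: close $G$ and start the group $\{j\}$. By (1), all the resulting groups are SIR-feasible.

If $S_j\prec D_i$ at a cut, the portion of the route from $S_j$ to $D_i$ is called its *overlap*. We use three facts.

- **(F1)** An overlap lies within the ride of $i$, and at such a cut $\mathcal{SC}(G\cup\{j\})-\mathcal{SC}(G)>\rho_j$.
- **(F2)** Adding $j$ to $G$ raises the inconvenience cost by at most $\Delta(G\cup\{j\})$.
- **(F3)** Each passenger belongs to $G\cup\{j\}$ for at most two cuts.

### C.1. Proof of Theorem 6

Put $w_i=(1+\alpha_i)e_i$ and $w(T)=\sum_{i\in T}w_i$.

**Lemma 1.** *Let $0<s\le R$. If $\rho_i\ge s$ and $t_i\le R$ for all $i\in T$, then greedy splitting of $T$ has length at most $M+2(R/s)\,w(T)$.*

*Proof.* The length of a group's route is at most the length of $r$ between its first pickup and its last dropoff. Once the overlaps are removed, these portions of $r$ share no leg. So the total length is at most $M$ plus the lengths of the overlaps.

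Consider an overlap of length $z=x(D_i)-x(S_j)\le R$. Adding $j$ to $G$ changes nothing before $S_i$, and lengthens the ride of $i$ by at most $e_i$. If $D_i\prec D_j$, it also appends a leg of length at most $t_j-z=\rho_j+e_j-z$. With (F2), this gives
$$\mathcal{SC}(G\cup\{j\})-\mathcal{SC}(G)\le w(G\cup\{j\})+\rho_j-\min\{\rho_j,z\}.$$
By (F1), it follows that $w(G\cup\{j\})>\min\{\rho_j,z\}\ge(s/R)z$. Summing over the cuts and using (F3) proves the lemma. ∎

Serve alone every passenger with $\rho_i\le M/n$, at total length at most $M$. Also serve alone every passenger with $e_i>\rho_i$, at length at most $w_i$ each.

The others satisfy $M/n<\rho_i\le M$ and $t_i\le2\rho_i$. With $B=n^{1/k}$, divide them into the $k$ bands $s<\rho_i\le Bs$, where $s=(M/n)B^m$ and $0\le m<k$. Apply Lemma 1 to each band with $R=2Bs$. The total length is at most
$$(k+1)M+4B\sum_iw_i\le(k+1)M+4B(1+1/a)\Delta.$$
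Adding the inconvenience cost gives the first claim.

For the second claim, let $B_0=\ln n/(\ln\ln n)^2$ and $k=\lceil\ln n/\ln B_0\rceil$. Then $k\sim\lambda(n)$ and $n^{1/k}\le B_0=o(\lambda(n))$. Since $\mathcal{SC}(r)=M+\Delta$, the claim follows. ∎

### C.2. Proof of Theorem 7

#### A potential function

For a set $X$ of stops, let $\ell(X)$ be the length of the path through $X$ in the order $\prec$, with $\ell(\emptyset)=0$. For nonempty $X$, its *excess* $\operatorname{exc}(X)$ is $\ell(X)$ minus the distance between its first and last stops. For $u>0$, define
$$\Phi(u)=\max_X\big(\ell(X)-u|X|\big).$$
This function is nonincreasing and takes values in $[0,M]$. It is used only in the analysis.

**Lemma 2.** *Let $Y_1,\dots,Y_q$ be nonempty sets of stops, each ending no later than the next begins. For all $u,v>0$,*
$$\sum_h\min\{\operatorname{exc}(Y_h),v\}\le\Phi(u)-\Phi(u+v)+u\sum_h|Y_h|.$$

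*Proof.* Let $X$ attain $\Phi(u+v)$. Call $Y_h$ *blocked* if a stop of $X$ lies strictly between its first and last stops. At most $|X|$ of the sets are blocked.

Form $X'$ by adding all the unblocked sets to $X$. Adding their first and last stops does not decrease $\ell$. Adding the remaining stops of an unblocked $Y_h$ then increases $\ell$ by exactly $\operatorname{exc}(Y_h)$. Hence
$$\ell(X')\ge\ell(X)+\sum_h\min\{\operatorname{exc}(Y_h),v\}-v|X|.$$
Substitute this and $|X'|\le|X|+\sum_h|Y_h|$ into $\Phi(u)\ge\ell(X')-u|X'|$. ∎

#### Straight arcs

A set of stops is *$\delta$-straight* if each of its triples has excess at most $\delta$. Scan the route, repeatedly taking the longest $\delta$-straight run of consecutive stops. This partitions the stops into *arcs* $A_0,\dots,A_K$. Write $K=K(\delta)$, and let $o_h$ be the first stop of $A_h$.

For $h<K$, maximality gives a triple in $A_h\cup\{o_{h+1}\}$ with excess greater than $\delta$. In particular, $x(o_{h+1})-x(o_h)>\delta$. Applying Lemma 2 to these triples, with $u=\delta/4$ and $v=\delta$, gives
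$$\delta K(\delta)\le4\big(\Phi(\delta/4)-\Phi(2\delta)\big).$$
Along any sequence $\delta_m=2^m\delta_0$, the right side telescopes in steps of three. Therefore
$$\sum_m\delta_mK(\delta_m)\le12M.\tag{3}$$

#### Splitting one band

For a set $T$ of passengers, let $U(T)\le M$ be the total length of the *occupied* legs of $r|T$, those on which someone is on board.

**Lemma 3.** *Let $B\ge1$ and $R\ge s>0$. If $s\le\rho_i\le Bs$ and $t_i\le R$ for all $i\in T$, then $r|T$ has an SIR split of length*
$$2U(T)+O\Big(\frac Rs\,\Delta(T)+B^2R\,K(s/16)\Big).$$

*Proof.* Use the arcs of $r$ for $\delta=s/16$. A passenger is *local* if both her stops lie in one arc, and *crossing* otherwise. We apply greedy splitting to disjoint subsets of $T$.

Call a cut *costly* if $\Delta(G\cup\{j\})>s/8$. By (F3), there are at most $16\Delta(T)/s$ costly cuts in all. By (F1) and (F2), a cut with an overlap is costly whenever adding $j$ would lengthen the route of $G$ by at most $\rho_j-s/8$.

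*Step 1: local passengers.* Split the local passengers of each arc greedily, and measure lengths along $r|T$. The portion between a group's first pickup and last dropoff is entirely occupied. Once the overlaps are removed, these portions share no leg, so they contribute at most $U(T)$.

Call an overlap *short* if $S_jD_i<s/4$, and *long* otherwise.

Distinct short overlaps share no leg. Suppose otherwise, and let $(j,i)$ and a later pair $(j',i')$ define short overlaps in the same arc with $S_{j'}\prec D_i$. Then
$$S_j\preceq S_{i'}\prec S_{j'}\prec D_i.$$
Applying straightness twice gives $S_{i'}S_{j'}\le S_jD_i+2\delta$. Hence
$$\rho_{i'}\le S_{i'}S_{j'}+S_{j'}D_{i'}<s/2+2\delta<s,$$
a contradiction. Thus the short overlaps contribute at most $U(T)$.

A cut with a long overlap is costly. Indeed, inserting $S_j$ between two stops of $G$ adds at most $\delta$. If $D_j\prec D_i$, inserting $D_j$ also adds at most $\delta$. Otherwise it appends a leg of length
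$$D_iD_j\le\rho_j+\delta-S_jD_i\le\rho_j+\delta-s/4.$$
In both cases the total increase is at most $\rho_j-s/8$. Each overlap has length at most $R$, so the long overlaps contribute $O(R\Delta(T)/s)$.

*Step 2: cells.* For a stop $p$ in $A_h$, let $f(p)$ be its distance from $o_h$, and put $F(p)=\max_{o_h\preceq q\preceq p}f(q)$. For $p\preceq q$ in the arc, the triangle inequality and straightness give
$$f(q)-f(p)\le pq\le f(q)-f(p)+\delta.$$
In particular $f(p)\le f(q)+\delta$, so $F-\delta\le f\le F$. Therefore
$$F(q)-F(p)-\delta\le pq\le F(q)-F(p)+2\delta.\tag{4}$$
Also, $0\le F(q)-F(p)\le x(q)-x(p)$.

Divide each arc into *cells* according to the value of $\lfloor F/\delta\rfloor$. Cells are runs of consecutive stops, and by (4) they have diameter less than $3\delta$. They have two further properties.

- **(C1)** The stops of one arc within distance $Bs+3\delta$ of a given point lie in $O(B)$ cells. This is because, by (4), their $F$-values differ by at most $2Bs+7\delta$.
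- **(C2)** A portion of $r$ of length at most $R$ meets $O(R/s)$ cells. It meets at most $R/\delta+2$ arcs, and a piece of length $z$ within an arc meets at most $z/\delta+2$ cells.

*Step 3: crossing passengers.* The *type* of a crossing passenger is the pair $(P,Q)$ of cells containing her pickup and her dropoff. Split each type greedily.

Within a type, all pickups precede all dropoffs, so every cut has an overlap. Each stop of a new passenger is inserted next to a stop of the same cell, which adds at most $6\delta$. Since $12\delta\le\rho_j-s/8$, every cut is costly.

All rides of one type share a leg, so each group has length at most $2R$. Hence the groups other than the first of each type contribute $O(R\Delta(T)/s)$.

The route of the first group of a type consists of a pickup path within $P$, a middle leg of length at most $Bs+3\delta$, and a dropoff path within $Q$. Fix $h\ge1$ and consider the types with $Q\subseteq A_h$. Their pickups lie in the portion of $r$ of length at most $R$ that ends at $o_h$. By (C2), there are $O(R/s)$ possible cells $P$. By (C1), each occurs in $O(B)$ of these types.

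The middle legs of these types therefore total $O(B^2R)$. Their pickup paths total $O(BR)$, because distinct cells occupy disjoint parts of that portion of $r$. Summing over $h$ gives $O(B^2RK)$.

Finally, fix the pickup arc $A_h$, where $h<K$. The dropoffs lie in the portion of length at most $R$ that starts at the last stop of $A_h$. By (C1), each cell $Q$ occurs in $O(B)$ types with $P\subseteq A_h$. The dropoff paths thus total $O(BR)$ for each $h$, and $O(BRK)$ in all. ∎

#### Passengers with large detours

Using the bound $U(T)\le M$ in every dyadic band would lose a factor of $\log n$. The next lemma improves it for passengers whose rides are far from direct.

**Lemma 4.** *Let $\sigma\ge1$. If $\sigma\rho_i<t_i\le R$ for all $i\in T$, then for every $u>0$,*
$$U(T)\le\frac{2M}{\sigma}+2\big(\Phi(u)-\Phi(u+R)\big)+4u|T|.$$

*Proof.* Choose a minimal family of rides covering the occupied legs of $r|T$, and order it by pickup. By minimality, rides two positions apart share no leg. So the family is the union of two subfamilies of disjoint rides.

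Consider one subfamily. For each member $i$, let $Y_i$ consist of the stops of $T$ from $S_i$ to $D_i$. Its ride in $r|T$ has length $\rho_i+\operatorname{exc}(Y_i)$, and $\operatorname{exc}(Y_i)\le R$. Disjointness gives
$$\sum_i\rho_i\le\sum_i t_i/\sigma\le M/\sigma\qquad\text{and}\qquad\sum_i|Y_i|\le2|T|.$$
Apply Lemma 2 with $v=R$, and add the bounds for the two subfamilies. ∎

#### Combining the bands

Put $L=\lceil\log_2n\rceil$ and $\tau=\min\{\sqrt n,\max\{1,a^{-1/2}\}\}$. We construct an SIR split of length $O(\tau+L/\log L)(M+\Delta)$, which proves the theorem.

Serving everyone alone costs at most $nM$, which suffices for bounded $n$. So assume that $32\le L\le\sqrt n$. Note that either $\tau=\sqrt n$ or $a\tau^2\ge1$.

First, serve alone all passengers with $\rho_i\le M/n$, at total length at most $M$. Also serve alone those with $t_i>2\tau\rho_i$.

- If $\tau=\sqrt n$, each of the latter has $\rho_i<M/(2\sqrt n)$, so together they need length at most $\tau M$.
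- If $a\tau^2\ge1$, each has $\rho_i\le e_i/\tau\le\tau\alpha_ie_i$, so together they need length at most $\tau\Delta$.

The remaining passengers satisfy $M/n<\rho_i\le M$ and $t_i\le2\tau\rho_i$. Every scale $s$ below has the form $2^mM/n$, so (3) gives $\sum_ss\,K(s/16)=O(M)$.

*Case 1: $\tau\ge L$.* Apply Lemma 3 to each of the $L$ bands $s<\rho_i\le2s$, with $B=2$ and $R=4\tau s$. The total length is
$$2LM+O(\tau\Delta+\tau M)=O(\tau)(M+\Delta).$$

*Case 2: $\tau<L$.* Then $\tau<\sqrt n$, so $a\tau^2\ge1$. Let $B\ge2$ be the largest power of two that is at most $L^{1/5}$.

Divide the passengers with $t_i\le B\rho_i$ into $\lceil L/\log_2B\rceil$ bands $s<\rho_i\le Bs$. Apply Lemma 3 to each with $R=B^2s$. The total length is
$$O\Big(\frac{L}{\log L}\,M+B^2\Delta+B^4M\Big)=O\Big(\frac L{\log L}\Big)(M+\Delta).$$

Divide the passengers with $t_i>B\rho_i$ into $L$ bands $T_s$ with $s<\rho_i\le2s$. Apply Lemma 3 to each with band ratio $2$ and $R=4\tau s$. The total length is
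$$2\sum_sU(T_s)+O(\tau)(M+\Delta).$$
Each passenger in $T_s$ has $e_i\ge\rho_i>s$. Since $1/\tau\le a\tau$, it follows that
$$\frac s\tau\,|T_s|\le\frac1\tau\sum_{i\in T_s}e_i\le\tau\Delta(T_s).$$
Now apply Lemma 4 with $\sigma=B$ and $u=s/\tau$, noting that $u+R\le5\tau s$:
$$\sum_sU(T_s)\le\frac{2LM}{B}+2\sum_s\big(\Phi(s/\tau)-\Phi(5\tau s)\big)+4\tau\Delta.$$
The sum of potential differences telescopes to at most $M\lceil\log_2(5\tau^2)\rceil=O(\tau M)$. Also, $L/B\le2L^{4/5}=O(L/\log L)$. The total length is therefore $O(\tau+L/\log L)(M+\Delta)$, as required. ∎
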